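\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\title{Sharp Limits on Acceleration by Time-Rescaling in Continuous-Time Models for Optimization Methods}
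\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-rescaling can make an ordinary differential equation (ODE) that models an optimization method converge as fast as one likes. Ushiyama, Sato, and Matsuo normalized the time scale and showed that, along some subsequence, $k$ stable steps of a fixed numerical method cover a normalized time of at most $(r+\eps)k$, where $r$ is the radius of the stability domain. We prove that this bound holds at all times outside a set of finite measure, and at every large $k$ for the usual rescalings. We also extend it to methods that change from step to step. For explicit Runge--Kutta methods, we replace $rk$ by $\sigma N$, where $N$ counts evaluations of the vector field and $\sigma$ depends only on the ODE, and we prove that $\sigma$ is optimal. For self-similar models, these bounds on time yield lower bounds on the actual worst-case error.
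\end{abstract}

\section{Introduction}
Many optimization methods turn into ODEs when their step sizes tend to zero, and the ODE is often easier to analyze than the method. The best known recent example is due to Su et al.~\cite{SBC16}. They modeled Nesterov's accelerated gradient method (AGM)~\cite{N83} for an $L$-smooth convex function $f$ by an equation that can be written as
\begin{equation}\label{eq:agm2}
\ddot x+\frac3t\dot x+\frac1L\nabla f(x)=0,
\end{equation}
and they recovered the rate $O(1/t^2)$.

The rate of an ODE, however, depends on the clock. Replacing $x(t)$ by $x(\alpha(t))$ changes the rate of~\eqref{eq:agm2} to $O(1/\alpha(t)^2)$ and leaves the trajectory as it is~\cite{WWJ16}. Time must therefore be normalized before models are compared. One normalization was proposed in~\cite{MJ20}. Ushiyama, Sato, and Matsuo~\cite{USM22,USM25} proposed the time scale in which the asymptotic spectral radius of the Jacobian is one, and called the rate in this scale the \emph{essential convergence rate}.

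Their justification is \cite[Theorem~2]{USM25}. Suppose that the normalized ODE is rescaled by a function $\alpha$ with monotone derivative. Suppose also that it is integrated stably on a grid $t_k\to\infty$ by one fixed method, whose stability domain has radius $r$. Then, for each $\eps>0$,
\begin{equation}\label{eq:old}
\alpha(t_k)\le(r+\eps)k\qquad\text{for infinitely many }k.
\end{equation}

This leaves three questions open. First, what happens at the other iterations? Second, is there a limit that belongs to the ODE rather than to the method? The radius $r$ is unbounded even among two-stage methods, and methods that change with time are left as a possible source of further acceleration in \cite[Section~5.3]{USM25}. Third, does a bound on the elapsed time really bound the optimization error? In this paper, we address these questions.

\paragraph{Comparison with~\cite{USM25}}
Our main result, Theorem~\ref{thm:main}, contains \cite[Theorem~2]{USM25}. Together with Theorems~\ref{thm:sharp} and~\ref{thm:error}, it improves that theorem as follows.
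\begin{itemize}
\item Under the same assumptions, the inequality in~\eqref{eq:old} holds for \emph{all} steps except a set of finite total duration. There are only finitely many exceptions when $1/\alpha$ is eventually convex, which covers every rescaling built from powers, exponentials, and logarithms. In general, the exceptions cannot be removed.
\item The method may change at every step, and the radii $r_k$ may be unbounded. Provided that no single step dominates, $rk$ becomes $r_1+\dots+r_k$ and the exceptional times have density zero. Monotonicity of $\dot\alpha$ is needed only up to a factor $K$, and the dependence on $K$ is sharp.
\item For explicit Runge--Kutta methods, $rk$ can be replaced by $\sigma N_k$, where $N_k$ is the number of evaluations of the vector field. Some unstable steps may even be allowed. The constant $\sigma$ is the slope at the origin of the Green function of the limit spectrum, and it is optimal. In particular, a bound of this form exists exactly when the slope is finite. We find $\sigma=1$ for~\eqref{eq:agm2} and $\sigma=\infty$ for the gradient flow.
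\item For self-similar models and regular discretizations, we bound the worst-case error itself at every large $k$. For~\eqref{eq:agm2} with $\|x_0-x^\star\|\le D$, it is at least $(2-o(1))LD^2/N_k^2$, already in dimension one.
\end{itemize}
The earlier letter states the bound $\alpha(t_k)=O(k)$ for all $k$ \cite[Theorem~5]{USM22}. Proposition~\ref{prop:counter} shows that this needs an additional assumption. The arguments in both papers pass from the divergence of a series to a lower bound on its terms, which in general holds only along a subsequence. Our proofs do not use them.

\paragraph{Other related work}
Stability domains per evaluation were studied by Jeltsch and Nevanlinna~\cite{JN81}. The optimal methods for a disc and for real and imaginary intervals are classical; see~\cite{S25} for their relation to polynomial inequalities. For other spectra, optimal methods are usually computed numerically, and linear growth of the step size in the number of stages has been observed~\cite{KA12,DGT24}. In approximation theory, normal derivatives of Green functions are known to give the sharp constants in Bernstein inequalities on smooth curves and arcs~\cite{NT05,NT13,KNT17}, and our constant is modeled on these results. For one method and a fixed spectrum, the upper bound is an immediate consequence of the Bernstein--Walsh inequality. What we add on this side is the treatment of drifting spectra and unstable steps, and a proof of optimality that requires no smoothness of the spectrum. Finally, a flow has recently been shown to limit the rates of stationary momentum methods on strongly convex functions~\cite{PT26}. Theorem~\ref{thm:error} is in the same spirit, but concerns polynomial rates, variable steps, and rescaled time.

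\paragraph{Organization}
Section~\ref{sec:prelim} collects the tools and fixes the setting. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:examples} applies them to the models of~\cite{USM25}. Section~\ref{sec:discussion} examines the assumptions, and Section~\ref{sec:conclusions} concludes. Two longer proofs are given in the appendices.

\section{Preliminary}\label{sec:prelim}
\subsection{Linear stability analysis}
Applied to $\dot u=\nu u$ with step size $h$, a one-step method multiplies $u$ by a number $R(h\nu)$. Its \emph{stability domain} is $S=\{z\in\CC:|R(z)|\le1\}$, and we call $\sup_{z\in S}|z|$ the \emph{radius} of $S$. For multistep methods, $S$ is defined by the root condition (cf.~\cite{HW96}).

An \emph{explicit Runge--Kutta method} with $m$ stages advances $\dot y=g(y,t)$ by
\[
Y_i=y+h\sum_{j<i}a_{ij}\,g(Y_j,t+c_jh),\qquad y^+=y+h\sum_{i=1}^m b_i\,g(Y_i,t+c_ih),
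\]
where the coefficients are real and $\sum_ib_i=1$. Its stability function $R$ is a real polynomial of degree at most $m$ with $R(0)=R'(0)=1$. Every such polynomial occurs. Indeed, if $a_{i+1,i}=1$ and the other $a_{ij}$ vanish, the stages for the test equation are $1+z+\dots+z^{i-1}$, and $(R(z)-1)/z$ can be expanded in this basis.

\subsection{Green functions}
We call $\Lambda\subset\{\re z\le0\}$ \emph{admissible} if it is symmetric about the real axis and is a nonempty finite union of compact connected sets, each having more than one point. Let $\Omega$ be the unbounded component of $\CC\setminus\Lambda$, and write $\|P\|_\Lambda=\max_\Lambda|P|$. The Green function of $\Lambda$ is
\begin{equation}\label{eq:green}
G_\Lambda(z)=\int\log|z-\zeta|\,\dd\mu_\Lambda(\zeta)-\log\operatorname{cap}\Lambda,
\end{equation}
where $\mu_\Lambda$ is the equilibrium measure and $\operatorname{cap}$ is the logarithmic capacity. We use the following standard facts \cite[Chapters~3--5]{R95}.
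\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $G_\Lambda$ is continuous on $\CC$, vanishes outside $\Omega$, is harmonic in $\Omega$, and equals $\log|z|+O(1)$ near infinity. These properties determine it. It is positive in $\Omega$, and $G_\Lambda(z)\le C\dist(z,\Lambda)^{1/2}$.
\item\label{G2} (Bernstein--Walsh inequality) If $\deg P\le n$, then $|P(z)|\le\|P\|_\Lambda\,\e^{nG_\Lambda(z)}$ on $\CC$.
\item\label{G3} If admissible sets decrease to $\Lambda\cup\{0\}$, their Green functions increase to $G_\Lambda$ in $\{\re z>0\}$.
\item\label{G4} The Fekete polynomials $F_n$ of $\Lambda$ have degree $n$, have all their zeros in $\Lambda$, and satisfy $n^{-1}\log(|F_n|/\|F_n\|_\Lambda)\to G_\Lambda$ locally uniformly in $\Omega$.
\end{enumerate}
For connected $\Lambda$, the last estimate in~\ref{G1} follows from Koebe's growth theorem, which gives $\dist(z,\Lambda)\ge4\operatorname{cap}\Lambda\cdot\sinh^2(G_\Lambda(z)/2)$. The general case follows because enlarging a set decreases its Green function.

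\subsection{Problem setting and notations}
We work in the setting of~\cite{USM25}. Let $\F$ be a class of objective functions on $\RR^d$, and let $\V\subset\RR^{d'}$ be a set of initial values. A model assigns to each $f\in\F$ a well-posed ODE
\[
\dot y=g_1[f](y,s),\qquad y(0)=y_0\in\V,
\]
with solution $y_{f,y_0}$. The first $d$ coordinates of $y$ form the optimization variable $x$, and $f(y)$ means $f(x)$.

The dynamics $g_1$ is taken to be \emph{$1$-essential}. That is, the upper limit of the spectral radius of $\partial_yg_1[f]$ along $y_{f,y_0}$ has supremum $1$ over $\F\times\V$, and also over those pairs for which the limit exists. An \emph{essential convergence rate} of the optimality gap is an eventual upper bound for
\[
\beta^\star(s)=\sup_{(f,y_0)\in\F\times\V}\bigl(f(y_{f,y_0}(s))-f^\star\bigr).
\]

A \emph{time-rescaling function} is a differentiable increasing function $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$ and $\alpha(t)\to\infty$. We discretize
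\begin{equation}\label{eq:rescaled}
\dot y=\dot\alpha(t)\,g_1[f](y,\alpha(t))
\end{equation}
on a grid $0=t_0<t_1<\cdots$ with $t_k\to\infty$, and denote the numerical solution by $y^{(k)}$. As in~\cite{USM25}, the grid and the methods are common to all $(f,y_0)$. We put
\[
h_k=t_k-t_{k-1},\qquad s_k=\alpha(t_k),\qquad \theta_k=h_k\dot\alpha(t_{k-1}),\qquad \tau_k=\theta_1+\dots+\theta_k.
\]
Thus $s_k$ is the elapsed time in the scale of $g_1$, and $\theta_k$ is the step size as seen by the stability condition.

The method used in step $k$ has stability domain $S_k$ with radius $r_k$. For explicit Runge--Kutta methods, $R_k$ is the stability function, $m_k$ is the number of stages, and $N_k=m_1+\dots+m_k$. Let $\Lambda_k$ be the set of all eigenvalues of $\partial_yg_1[f](y^{(k-1)},s_{k-1})$ as $(f,y_0)$ ranges over $\F\times\V$. Linear stability of the steps means that
\begin{equation}\label{eq:stable}
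\theta_k\Lambda_k\subset S_k\qquad\text{for all large }k.
\end{equation}

Finally, let $\Lambda(s)$ be the set of eigenvalues of $\partial_yg_1[f](y,s)$ over all $f\in\F$ and $y\in\RR^{d'}$. An admissible set $\Lambda$ is the \emph{limit spectrum} of $g_1$ if $\Lambda(s)\subset\{\re z\le0\}$ for large $s$ and $\Lambda(s)\to\Lambda$ in the Hausdorff distance. We always have $\Lambda_k\subset\Lambda(s_{k-1})$, and equality holds in all the examples of Section~\ref{sec:examples}.

\section{Sharp limits on acceleration}\label{sec:main}
A small example shows why the radius can be misleading. The limit spectrum of~\eqref{eq:agm2} is $[-\ii,\ii]$. Consider the two-stage methods with $R(z)=1+z+az^2$, $a>0$. Since $R(-1/a)=1$, the radius is at least $1/a$, so~\eqref{eq:old} leaves room for any speedup. On the other hand,
\[
|R(\ii\theta)|^2=1+(1-2a)\theta^2+a^2\theta^4,
\]
and a stable step $\theta>0$ must satisfy $\theta^2\le(2a-1)/a^2\le1$.

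Adding stages does not remove this obstruction. If an $m$-stage method satisfies $|R(\theta\nu)|\le1$ on $[-\ii,\ii]$, then~\ref{G2} gives $1+\theta x+O(x^2)\le\e^{m\arsinh x}$ for $x>0$. Letting $x\downarrow0$, we obtain $\theta\le m$. The relevant quantity is thus the slope of the Green function at the origin.

\begin{definition}[Speed limit]
The \emph{speed limit} of an admissible set $\Lambda$ is
\[
\sigma(\Lambda)=\sup_{x>0}\frac{G_\Lambda(x)}{x}=\lim_{x\downarrow0}\frac{G_\Lambda(x)}{x}\in(0,\infty].
\]
\end{definition}
The two expressions agree because $G_\Lambda(x)/x$ is nonincreasing, by Harnack's inequality in the right half-plane.

We also relax the monotonicity assumed in~\cite{USM25}.

\begin{definition}[$K$-monotonicity]
Let $K\ge1$. We say that $\dot\alpha$ is \emph{$K$-monotone} if, for some $T$, either $\dot\alpha(t)\le K\dot\alpha(t')$ for all $T\le t\le t'$, or $\dot\alpha(t')\le K\dot\alpha(t)$ for all $T\le t\le t'$.
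\end{definition}

\begin{theorem}\label{thm:main}
Consider a discretization of~\eqref{eq:rescaled} with the following properties.

(Time-rescaling function) $\dot\alpha$ is $K$-monotone.

(Step sizes) $\theta_k=o(\tau_k)$. This is automatic when $\{\theta_k\}$ is bounded.

(Numerical methods) One of the following conditions holds, and $B_k$ is defined accordingly. In \ref{B} and \ref{C}, the methods are explicit Runge--Kutta methods and $\Lambda$ is an admissible set with $\sigma(\Lambda)<\infty$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item\label{A} Condition~\eqref{eq:stable} holds, each $r_k$ is finite, and $\liminf_k\sup_{\nu\in\Lambda_k}|\nu|\ge1$. Put $B_k=r_1+\dots+r_k$.
\item\label{B} Condition~\eqref{eq:stable} holds and $m_k^2\delta_k\to0$, where $\delta_k=\max_{\nu\in\Lambda}\dist(\nu,\Lambda_k)$. Put $B_k=\sigma(\Lambda)N_k$.
\item\label{C} The $R_k$ have no zeros in some fixed disc about the origin, and the accumulated amplification factors $P_k(\nu)=\prod_{i\le k}R_i(\theta_i\nu)$ satisfy
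\[
\Bigl(\max_{i\le k}\theta_i\Bigr)\log\|P_k\|_\Lambda=o(\tau_k).
\]
Put $B_k=\sigma(\Lambda)N_k$.
\end{enumerate}
For $\eps>0$, let $X_\eps$ be the union of the intervals $[t_k,t_{k+1})$ over those $k$ for which
\begin{equation}\label{eq:main}
\alpha(t_k)\le(K+\eps)B_k
\end{equation}
fails. Then the following hold, where $|\cdot|$ denotes Lebesgue measure.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{ca} $|X_\eps\cap[0,t]|=o(t)$ as $t\to\infty$.
\item\label{cb} If $\{\theta_k\}$ is bounded, then $|X_\eps|<\infty$. This is the case under \ref{A} if $\{r_k\}$ is bounded, and under \ref{B} if $\{m_k\}$ is bounded.
\item\label{cc} If $1/\alpha$ is eventually convex, then~\eqref{eq:main} holds for all large $k$.
\end{enumerate}
\end{theorem}

Let us explain the three cases. The assumptions of \cite[Theorem~2]{USM25} imply~\ref{A} with $K=1$ and $r_k=r$. Since $t_k\to\infty$, conclusion~\ref{cb} then implies~\eqref{eq:old}. In case~\ref{B}, one takes $\Lambda$ to be the limit spectrum. The bound then says that one evaluation of the vector field buys at most $\sigma(\Lambda)$ units of time, however the methods are designed or alternated. Case~\ref{C} drops the stability of individual steps. It covers, for instance, schedules with occasional long steps, as long as $\|P_k\|_\Lambda$ stays bounded. For bounded $\theta_k$, it even allows $\|P_k\|_\Lambda=\e^{o(\tau_k)}$.

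\begin{remark}
Suppose that, for large $t$, $\alpha$ is built from $t$ and real constants by finitely many arithmetic operations, exponentials, and logarithms. Such functions are eventually monotone, and their derivatives are of the same kind~\cite{H10}. Hence $K=1$, and $(\alpha/\dot\alpha)'=1-\alpha\ddot\alpha/\dot\alpha^2$ has a limit in $[-\infty,\infty]$. This limit is nonnegative because $\alpha/\dot\alpha>0$. Therefore $(1/\alpha)''=(2\dot\alpha^2-\alpha\ddot\alpha)/\alpha^3\ge0$ eventually, and~\ref{cc} applies.
\end{remark}

The proof has two independent parts: we compare $s_k$ with $\tau_k$, and then $\tau_k$ with $B_k$. The first part is reminiscent of Borel's growth lemma (cf.~\cite{H64}). It rests on a discrete one-sided weak-type inequality (cf.~\cite{S86}), which we prove by Lindley's queueing recursion~\cite{L52}.

\begin{lemma}\label{lem:weak}
Let $u_k,v_k\ge0$, and let $w_k>0$ be nonincreasing. Let $J$ be the set of $k\ge1$ with $\sum_{i\le k}v_i>\sum_{i\le k}u_i$. Then, for every $n$,
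\[
\sum_{k\in J,\ k\le n}u_kw_k\le\sum_{k\le n}v_kw_k.
\]
\end{lemma}
\begin{proof}
Put $q_0=0$ and $q_k=\max\{0,q_{k-1}+v_k-u_k\}$. Then $q_k\ge\sum_{i\le k}(v_i-u_i)$, so $q_k>0$ for $k\in J$. The number $v_k+q_{k-1}-q_k$ is always nonnegative, and it equals $u_k$ when $q_k>0$. The left-hand side is therefore at most
\[
\sum_{k\le n}(v_k+q_{k-1}-q_k)w_k=\sum_{k\le n}v_kw_k-q_nw_n-\sum_{k<n}q_k(w_k-w_{k+1})\le\sum_{k\le n}v_kw_k.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:clock}
If $\dot\alpha$ is $K$-monotone, then $\tau_k\to\infty$. If moreover $\theta_k=o(\tau_k)$, then \ref{ca}, the first sentence of \ref{cb}, and \ref{cc} hold for any sequence $\{B_k\}$ such that
\begin{equation}\label{eq:budget}
\tau_k\le(1+o(1))B_k.
\end{equation}
\end{proposition}
\begin{proof}
As $\eps$ is arbitrary, it suffices to treat $B_k=\tau_k$. By the mean value theorem, $s_k-s_{k-1}=h_k\dot\alpha(t)$ for some $t\in(t_{k-1},t_k)$. Under the second alternative in the definition of $K$-monotonicity, this gives $s_k\le K\tau_k+O(1)$, and all the claims follow from $s_k\to\infty$.

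Assume the first alternative. Since $\alpha\to\infty$, the derivative $\dot\alpha$ is positive at some point beyond $T$, and from that point on it is bounded below by a positive constant. Hence $\tau_k\to\infty$. Fix a grid point $t_{k_0}$ beyond that point. All sums below run over indices greater than $k_0$. Define
\[
\frac1{w_k}=\sup_{[t_{k_0},t_k]}\dot\alpha\quad(k\ge k_0),\qquad
\vartheta_k=\frac{h_k}{w_{k-1}},\quad v_k=\frac{h_k}{w_k}-\vartheta_k\quad(k>k_0).
\]
The sequence $\{w_k\}$ is positive and nonincreasing, and
\[
\theta_k\le\vartheta_k\le K\theta_k,\qquad s_k-s_{k-1}\le\vartheta_k+v_k,\qquad v_kw_k=\vartheta_k(w_{k-1}-w_k)\ge0.
\]
Put $u_k=\eps\vartheta_{k+1}/(2K)$, so that $u_kw_k=\eps h_{k+1}/(2K)$. If $\sum_{i\le k}v_i\le\sum_{i\le k}u_i$, then
\[
s_k\le s_{k_0}+K\tau_k+\frac\eps2\tau_{k+1}.
\]
For large $k$ this is at most $(K+\eps)\tau_k$, because $\tau_{k+1}/\tau_k\to1$. Thus Lemma~\ref{lem:weak} gives
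\begin{equation}\label{eq:measure}
|X_\eps\cap[0,t_{n+1})|\le C+\frac{2K}{\eps}\sum_{k\le n}\vartheta_k(w_{k-1}-w_k),
\end{equation}
with $C$ independent of $n$. If $\{\theta_k\}$ is bounded, the sum is at most $Kw_{k_0}\sup_k\theta_k$. This proves~\ref{cb}.

In general, $\vartheta_k=o(\sum_{i\le k}\vartheta_i)$, and exchanging the order of summation yields
\[
\sum_{k\le n}\Bigl(\sum_{i\le k}\vartheta_i\Bigr)(w_{k-1}-w_k)=\sum_{i\le n}\vartheta_i(w_{i-1}-w_n)\le\sum_{i\le n}h_i\le t_n.
\]
Hence the right-hand side of~\eqref{eq:measure} is $o(t_n)$. Choosing $n$ with $t\in[t_n,t_{n+1})$ proves~\ref{ca}.

For~\ref{cc}, note that $s_k-s_{k-1}\ge\theta_k/K$ for $k>k_0$. Hence $\tau_k=O(s_k)$ and $\theta_k=o(s_{k-1})$. For large $k$, the convex function $1/\alpha$ lies above its tangent at $t_{k-1}$, so $1/s_k\ge1/s_{k-1}-\theta_k/s_{k-1}^2$. Therefore
\[
s_k-s_{k-1}\le\frac{\theta_k}{1-\theta_k/s_{k-1}}=(1+o(1))\theta_k,
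\]
and summation gives $s_k\le(1+o(1))\tau_k$.
\end{proof}

For the second part, we need two estimates in the complex plane.

\begin{lemma}\label{lem:radial}
If $\Lambda$ is admissible, then $G_\Lambda(z)\le G_\Lambda(|z|)$ on $\CC$. In particular, if $\sigma(\Lambda)<\infty$ and $\deg P\le n$, then
\[
|P(z)|\le\|P\|_\Lambda\,\e^{n\sigma(\Lambda)|z|}\qquad(z\in\CC).
\]
\end{lemma}
\begin{proof}
For $\re\zeta\le0$, the polynomial $(z-\zeta)(z-\bar\zeta)$ has nonnegative coefficients, so its modulus at $z$ is at most its value at $|z|$. The measure $\mu_\Lambda$ is unique and hence invariant under conjugation. Integrating the logarithm as in~\eqref{eq:green} gives the first claim. The second follows from~\ref{G2}.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $P$ be a real polynomial with $P(0)=1$ and $|P(z)|\le\e^{\eta+c|z|}$ on $\CC$, where $\eta\ge0$ and $c>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
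\item If $P$ has no zeros in $|z|<1/H$, then $P'(0)\le c+H\eta+\sqrt{8H\eta(c+H\eta)}$.
\item If $\eta\le1$, then $P'(0)\le c\,(1+30\sqrt\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the disc $|z|<1/H$, write $\log P(z)=\sum_{j\ge1}p_jz^j$, so that $p_1=P'(0)$. The real part of this function is at most $M=\eta+c/H$. Carath\'eodory's coefficient inequality therefore gives $|p_j|\le2MH^j$. For $\xi>0$ and $x=\xi/(H(1+\xi))$, we obtain
\[
p_1x\le\eta+cx+2M\sum_{j\ge2}(Hx)^j=\eta+cx+2MHx\xi.
\]
Dividing by $x$ gives $p_1\le c+H\eta+H\eta/\xi+2(c+H\eta)\xi$. Now take the infimum over $\xi$.

(ii) On $|z|\le1/c$ we have $|P|\le\e^2$. By the Schwarz--Pick lemma, a zero $z_0$ in this disc satisfies $1=|P(0)|\le\e^2c|z_0|$. Thus (i) applies with $H=\e^2c$. The claim follows from $\eta\le\sqrt\eta$ and $\e^2+\sqrt{8\e^2(1+\e^2)}<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
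By Proposition~\ref{prop:clock}, we have $\tau_k\to\infty$, and it remains to verify~\eqref{eq:budget} and the second sentence of~\ref{cb}. We write $\sigma=\sigma(\Lambda)$.

In case~\ref{A}, condition~\eqref{eq:stable} gives $\theta_k\sup_{\nu\in\Lambda_k}|\nu|\le r_k$. Hence $\theta_k\le(1+o(1))r_k$, which gives both claims.

In case~\ref{B}, let $P(z)=R_k(\theta_kz)$ and $m=m_k$. By~\ref{G1} and~\ref{G2}, we have $|P|\le C\|P\|_\Lambda$ within distance $2/m^2$ of $\Lambda$, where $C$ depends only on $\Lambda$. Cauchy's estimate then gives $|P'|\le Cm^2\|P\|_\Lambda$ within distance $1/m^2$ of $\Lambda$. For large $k$, we have $\delta_k<1/m^2$, and $|P|\le1$ on the closure of $\Lambda_k$. Therefore
\[
\|P\|_\Lambda\le1+Cm^2\delta_k\|P\|_\Lambda.
\]
It follows that $\|P\|_\Lambda\le\e^{\eta_k}$ with $0\le\eta_k\to0$. Lemmas~\ref{lem:radial} and~\ref{lem:poly}(ii) yield
\[
\theta_k=P'(0)\le\sigma m_k(1+30\sqrt{\eta_k})
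\]
for large $k$, which again gives both claims.

In case~\ref{C}, we have $P_k(0)=1$, $P_k'(0)=\tau_k$, and $\deg P_k\le N_k$. By Lemma~\ref{lem:radial}, $P_k$ satisfies the hypothesis of Lemma~\ref{lem:poly} with $c=B_k$ and $\eta=\log\|P_k\|_\Lambda$. Taking $z=0$ shows that $\eta\ge0$. If $\rho_0$ is the radius of the common zero-free disc, we may take $H=\max_{i\le k}\theta_i/\rho_0$. Then $H\eta=o(\tau_k)$, and Lemma~\ref{lem:poly}(i) gives $\tau_k\le B_k+o(\tau_k+B_k)$. This implies~\eqref{eq:budget}.
\end{proof}

The next theorem shows that $\sigma(\Lambda)$ cannot be lowered, whatever the limit spectrum is. Its proof is given in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $g_1$ have limit spectrum $\Lambda$, and let $0<c<\sigma(\Lambda)\le\infty$. Then there are a fixed explicit Runge--Kutta method and a constant step size such that, for $\alpha(t)=t$, condition~\eqref{eq:stable} holds and $\alpha(t_k)>cN_k$ for every $k\ge1$.
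\end{theorem}

So far, as in~\cite{USM25}, we have bounded only the elapsed time. This does not by itself bound the error, since a numerical solution may decay faster than the exact one. We now exclude that possibility for a class that contains the gradient flow and~\eqref{eq:agm2} on convex functions.

\begin{definition}[Self-similar dynamics]\label{def:self}
The dynamics $g_1$ is \emph{self-similar of order $p>0$} if it has the form
\[
g_1[f](y,s)=\frac1sAy+q[f](y,s),
\]
where the first term is read as $0$ at $s=0$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The matrix $A$ satisfies $\sup_{u\ge0}\|\e^{uA}\|<\infty$, and $Ay_0=0$ for $y_0\in\V$.
\item For $f\in\F$ and $0<\eps\le1$, we have $\eps^pf\in\F$ and $q[\eps^pf](y,s)=\eps\,q[f](y,\eps s)$.
\item For each $f$ and $T$, there is $C$ such that, for all $y,y'$ and all $s,s'\in[0,T]$,
\[
\|q[f](y,s)-q[f](y',s')\|\le C\bigl(\|y-y'\|+(1+\|y\|)|s-s'|\bigr).
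\]
\end{enumerate}
\end{definition}

For such dynamics, the solution for $\eps^pf$ is $y_{f,y_0}(\eps s)$. Hence $\beta^\star(s)\ge\eps^p\beta^\star(\eps s)$, and $s^p\beta^\star(s)$ increases to a limit $C^\star\in[0,\infty]$. We compare $\beta^\star$ with the worst-case error of the discretization,
\[
\err_k=\sup_{(f,y_0)\in\F\times\V}\bigl(f(y^{(k)})-f^\star\bigr).
\]

\begin{theorem}\label{thm:error}
Let $g_1$ be self-similar of order $p$, and let the functions in $\F$ be continuous. Suppose that $\alpha$ is eventually $C^2$ with $\dot\alpha>0$, and that $\ddot\alpha/\dot\alpha^2\to0$. Suppose also that the methods are explicit Runge--Kutta methods with nodes $c_i\in[0,1]$, and that their coefficients, $\{m_k\}$, and $\{\theta_k\}$ are bounded. Then
\[
\liminf_{k\to\infty}\tau_k^p\,\err_k\ge C^\star.
\]
If in addition one of \ref{A}--\ref{C} holds and $C^\star<\infty$, then
\[
\err_k\ge(1-o(1))\frac{C^\star}{B_k^p}\ge(1-o(1))\,\beta^\star(B_k)\qquad(k\to\infty).
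\]
\end{theorem}

The condition on $\alpha$ holds, for example, for $t^a$ with any $a>0$ and for $\e^t-1$. The idea is that the whole computation for $\eps^pf$ looks like a computation for $f$ with tiny steps, in which numerical damping has no effect. The proof is given in Appendix~\ref{app:error}.

\section{Examples}\label{sec:examples}
We go through the models of \cite[Section~4]{USM25} in their $1$-essential time scales. Here $\F$ consists of the $\mu$-strongly convex, $L$-smooth $C^2$ functions that are minimized at the origin. In the first three examples, $\mu=0$ and $\|x_0\|\le D$.

The eigenvalues of each Jacobian are functions of an eigenvalue $\lambda\in[\mu/L,1]$ of $\nabla^2f/L$. Every such $\lambda$ is realized at all points by a quadratic function, so $\Lambda_k=\Lambda(s_{k-1})$. Consequently $\delta_k\to0$ for the limit spectrum $\Lambda$. If $\sigma(\Lambda)<\infty$ and the stage numbers are bounded, \ref{B} thus reduces to the stability condition~\eqref{eq:stable}.

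To bound $C^\star$ from below, we use nearly linear objective functions, as in~\cite{DT14,SBC16}. For $c>0$, let $f_c(x)=\phi(x_1)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(u)=L\max\{0,1-L|u|/(2c)\}$. Then
\[
f_c(x)=cx_1-\frac{2c^2}{3L}\qquad\text{for }x_1\ge\frac{2c}{L}.
\]

\subsection{Gradient flow}
For $\dot x=-\nabla f(x)/L$, we have $\Lambda=[-1,0]$ and $G_\Lambda(x)=2\arsinh\sqrt x$. Hence $\sigma(\Lambda)=\infty$. By Theorem~\ref{thm:sharp}, no bound proportional to $N_k$ holds uniformly over the methods. This agrees with the known acceleration by Chebyshev methods~\cite{EVVZ21}.

Case~\ref{A} still applies. It shows that $\alpha(t_k)$ cannot grow like $k^2$ if $r_k=o(k)$. This complements~\cite{NSM24}, where AGM is interpreted as a multistep method for the gradient flow whose step-size restriction grows linearly.

The flow is self-similar of order $1$. For $f_c$ with $c=LD/(2s)$ and large $s$, the solution starting from $x_1=D$ stays in the linear region and reaches $x_1=D/2$ at time $s$. Hence $C^\star\ge LD^2/4$. For a fixed stable method, Theorem~\ref{thm:error} gives $\err_k\ge(1-o(1))LD^2/(4rk)$.

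\subsection{ODE for the accelerated gradient method}
The first-order form of~\eqref{eq:agm2} is
\[
\dot x=\frac2s(v-x),\qquad\dot v=-\frac{s}{2L}\nabla f(x),\qquad x(0)=v(0)=x_0.
\]
The eigenvalues solve $\nu^2+2\nu/s+\lambda=0$. Thus $\Lambda=[-\ii,\ii]$, $G_\Lambda(x)=\arsinh x$, and $\sigma(\Lambda)=1$.

The system is self-similar of order $2$, and $\beta^\star(s)\le2LD^2/s^2$ by~\cite{SBC16}. For $f_c$, the solution starting from $x_1=D$ is $x_1(s)=D-cs^2/(8L)$ as long as it stays in the linear region. Choosing $c=4LD/s^2$ for a given large $s$ shows that $C^\star=2LD^2$. Therefore every discretization that satisfies~\eqref{eq:stable} and the assumptions of Theorem~\ref{thm:error} obeys
\[
\err_k\ge(1-o(1))\frac{2LD^2}{N_k^2},
\]
in every dimension $d\ge1$. None of them improves asymptotically on the guarantee of AGM, and each is worse than the optimized gradient method~\cite{KF16} by a factor of at least $2-o(1)$.

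For this ODE, the restriction on $m_k$ in~\ref{B} can be removed. For $0<\kappa<1$, let $I_\kappa$ be the segment with endpoints $-\kappa\pm\ii\sqrt{1-\kappa^2}$. Its Green function at $x>0$ is $\arsinh\bigl((x+\kappa)/\sqrt{1-\kappa^2}\bigr)$. Suppose that an $m$-stage method satisfies $\theta I_\kappa\subset S$, and put $m'=m/\sqrt{1-\kappa^2}$. By~\ref{G2} and Lemma~\ref{lem:radial}, $|R(\theta z)|\le\e^{m'\kappa+m'|z|}$. Hence
\begin{equation}\label{eq:segment}
\theta\le m'\Bigl(1+30\sqrt{\kappa\min\{\theta,m'\}}\Bigr)\qquad\text{if }\kappa\min\{\theta,m'\}\le1.
\end{equation}
Indeed, this is trivial for $\theta\le m'$, and otherwise it is Lemma~\ref{lem:poly}(ii).

Now $\Lambda(s)\supset I_{1/s}$ for $s>1$. If $\dot\alpha$ is nondecreasing, then $\tau_k\le s_k$, so $\theta_k=o(\tau_k)$ implies $\theta_k=o(s_{k-1})$. In that case \eqref{eq:stable} and~\eqref{eq:segment} give $\theta_k\le(1+o(1))m_k$. Proposition~\ref{prop:clock} then applies with $B_k=N_k$, for arbitrary stage numbers.

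\subsection{ODE with a shifted gradient}
Consider
\begin{equation}\label{eq:shift}
\ddot x+\frac3t\dot x+\nabla f(x+b\dot x)=0,\qquad b>0,
\end{equation}
in the variables $x$ and $v=x+t\dot x/2$. Put $\hat b=b\sqrt L$. By~\cite{USM25}, the $1$-essential time is $s=\varrho\sqrt L\,t$, where $\varrho=1$ for $\hat b\le2$ and $\varrho=\bigl(\hat b+(\hat b^2-4)^{1/2}\bigr)/2$ otherwise. The eigenvalues are $\nu/\varrho$, where $\nu^2+(2\varrho/s+\hat b\lambda)\nu+\lambda=0$. The limit spectrum is therefore $\Lambda=\Gamma/\varrho$, with
\[
\Gamma=\psi^{-1}([-1,0]),\qquad\psi(\nu)=\frac{\nu^2}{1+\hat b\nu}.
\]
The limiting roots with $\lambda\le4/\hat b^2$ lie on the circle $|1+\hat b\nu|=1$.

If $\hat b<2$, then $\Gamma$ is a proper arc of this circle, and
\[
G_\Gamma(\nu)=\tfrac12G_{[-1,0]}(\psi(\nu))+\tfrac12\log|1+\hat b\nu|.
\]
Indeed, the two singularities at $-1/\hat b$ cancel, so the right-hand side has the properties in~\ref{G1}. If $\hat b\ge2$, then $\Gamma$ contains the whole circle, which encloses the pole of $\psi$. In this case $G_\Gamma=G_{[-1,0]}\circ\psi$ in the unbounded component. Since $G_{[-1,0]}(\psi(x))=2x+o(x)$ as $x\downarrow0$, we obtain
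\[
\sigma(\Lambda)=\begin{cases}1+\hat b/2&(\hat b\le2),\\ \hat b+(\hat b^2-4)^{1/2}&(\hat b>2).\end{cases}
\]
In the time variable of~\eqref{eq:shift}, the optimal time per evaluation is thus $\min\{1+\hat b/2,\,2\}/\sqrt L$. The shift can double the attainable speed. The gain saturates exactly at $b=2/\sqrt L$, the value that~\cite{USM25} selects by optimizing the essential convergence rate.

\subsection{ODEs for strongly convex functions}
Let $0<2\mu\le L$. By \cite[Sections~4.4 and~4.5]{USM25}, the ODEs for AGM and for the triple momentum method have the eigenvalues $-\kappa\pm\sqrt{\kappa^2-\lambda}$. Here $\kappa^2=\mu/L$ for the former and $\kappa^2=9\mu/(8L)$ for the latter. In both cases $\Lambda_k\supset I_\kappa$.

Consider stable explicit Runge--Kutta methods with at most $m$ stages, and suppose that $m'=m/\sqrt{1-\kappa^2}\le1/\kappa$. By~\eqref{eq:segment}, Proposition~\ref{prop:clock} applies with
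\[
B_k=\frac{1+30\sqrt{m'\kappa}}{\sqrt{1-\kappa^2}}\,N_k.
\]
For fixed $m$, the factor tends to $1$ as $\mu/L\to0$. On ill-conditioned problems, therefore, a longer stable step must be paid for by proportionally more evaluations.

\section{Discussion}\label{sec:discussion}
We now examine how far Theorem~\ref{thm:main} can be strengthened. All the counterexamples use the gradient flow, for which $\Lambda_k=[-1,0]$.

\subsection{Necessity of the exceptional set}
Under the assumptions of~\cite{USM25}, no bound at all holds for every $k$. Moreover, the term $\eps k$ cannot be replaced by any prescribed $o(k)$ term, even along a subsequence.

\begin{proposition}\label{prop:counter}
Let $\{M_k\}$ be any positive sequence, and let $0\le\omega_k=o(k)$. There are a smooth $\alpha$ with nondecreasing $\dot\alpha$ and a grid $t_k\to\infty$ with the following properties. The explicit Euler method, for which $r=2$, is stable at every step. Furthermore, $\alpha(t_k)\ge M_k$ for infinitely many $k$, and $\alpha(t_k)\ge2k+\omega_k$ for all $k\ge1$.
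\end{proposition}
\begin{proof}
We choose integers $1=a_1<a_2<\cdots$ recursively. Put $k_0=0$ and $k_j=k_{j-1}+a_j$, and let $h_k=2/a_j$ for $k_{j-1}<k\le k_j$. Then $t_{k_j}=2j\to\infty$. Let $\dot\alpha=a_j$ on $[t_{k_{j-1}},t_{k_j-1}]$. In step $k_j$, let $\dot\alpha$ rise smoothly to $a_{j+1}$ during the first half and stay there during the second half.

Every step has $\theta_k=2$ and is stable. Every step increases $\alpha$ by at least $2$, and step $k_j$ increases it by at least $a_{j+1}/a_j$. Hence
\[
\alpha(t_k)\ge2k-2+\frac{a_{j+1}}{a_j}\qquad(k_j\le k<k_{j+1}).
\]
The index $k_j$ does not depend on $a_{j+1}$, and $\max_{k\le n}\omega_k=o(n)$. We can therefore take $a_{j+1}$ so large that $a_{j+1}/a_j\ge2+M_{k_j}+\max_{k\le k_j+a_{j+1}}\omega_k$.
\end{proof}

\subsection{Necessity of the assumptions on the rescaling and the step sizes}
The factor $K$ in~\eqref{eq:main} is optimal. Take the explicit Euler method with $h_k=1$. Let $\dot\alpha$ be continuous with values in $[2,2K]$, equal to $2$ at the integers, and such that $\int_{k-1}^k\dot\alpha\to2K$. Then~\ref{A} holds and $\alpha(t_k)/B_k\to K$.

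Without any assumption on $\dot\alpha$, even the error can beat the essential convergence rate. Take the explicit midpoint method with $h_k=1$, and let $\dot\alpha(t)=\eta_k\sin^2(\pi t)$ on $[k-1,k]$. Since $\theta_k=0$, condition~\eqref{eq:stable} holds trivially. The iteration, however, is gradient descent with step sizes $\eta_k/L$. With the silver step sizes of~\cite{AP23}, its error is $O(k^{-\log_2(1+\sqrt2)})$ for $k=2^j-1$.

The condition $\theta_k=o(\tau_k)$ cannot be dropped either. Take $\alpha(t)=\e^t-1$, $h_k=1$, and $R_k(z)=(1+z/m_k)^{m_k}$ with $m_k=\lceil\e^{k-1}/2\rceil$. Then~\ref{A} holds with $r_k=2m_k$, but $\alpha(t_k)/B_k\to\e-1>1$.

\subsection{Scope of the results}
Theorem~\ref{thm:sharp} concerns the time that linear stability permits. We do not claim that its methods converge on all nonlinear objective functions, or that the error bounds of Section~\ref{sec:examples} are attained. Multistep methods are covered only by case~\ref{A}. Partitioned methods, which treat $x$ and $v$ differently, are not described by a scalar stability domain and are not covered.

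\section{Conclusions}\label{sec:conclusions}
The bound that justifies the essential convergence rate holds outside a small set of times, and it survives changes of the numerical method. For explicit Runge--Kutta methods, its optimal constant per evaluation is the slope of the Green function of the limit spectrum. For self-similar models, it yields a lower bound on the error of the resulting optimization methods.

\appendix
\section{Construction of nearly optimal methods}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\eps>0$, the set
\[
E=\{z:\re z\le0,\ \dist(z,\Lambda\cup\{0\})\le\eps\}
\]
is admissible and contains $\Lambda(s)$ for large $s$. There is $x>0$ with $G_\Lambda(x)>cx$. By~\ref{G3}, we can thus fix $\eps$ and $c'$ such that $c<c'<\sigma(E)$. It suffices to find a real polynomial $P$ with
\begin{equation}\label{eq:goal}
P(0)=1,\qquad\|P\|_E\le1,\qquad P'(0)>c\deg P.
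\end{equation}
We can then take $h=P'(0)$ and a method with $\deg P$ stages and $R(z)=P(z/h)$. Below, $G=G_E$ and $z=\xi+\ii\omega$, and $\eta>0$ is a parameter to be chosen at the end.

\emph{Step 1: shifting the Green function.}
The function $G$ vanishes on the left half of the disc $|z|<\eps$. By the reflection principle, its restriction to the right half extends to a harmonic function on the disc that is odd in $\xi$. This extension has the form $\xi\phi(\xi,\omega)$, where $\phi$ is smooth and even in $\omega$, and $\phi(0,0)=\sigma(E)$. Fix $\rho\in(0,\eps/4]$ such that the $\xi$-derivative of the extension exceeds $c'$ on $|z|\le2\rho$. In particular, $G$ is nondecreasing in $\xi$ on this disc.

For $0<x\le\rho$, put $u(z)=G(x+z)-G(x)$. If $z\in E$ and $|z|\le\rho$, then
\[
u(z)\le u(\ii\omega)=x\bigl(\phi(x,\omega)-\phi(x,0)\bigr)\le Cx\omega^2,
\]
with $C$ independent of $x$. On the rest of $E$, we have $u\le\max_{\zeta\in E}G(x+\zeta)$, which tends to $0$ as $x\downarrow0$ by continuity. We can therefore fix $x$ such that
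\begin{equation}\label{eq:quad}
u(z)\le\eta|z|^2\qquad(z\in E).
\end{equation}

\emph{Step 2: passing to polynomials.}
Let $F_n$ be the Fekete polynomials of $E$, and put
\[
Q_n(z)=\frac{F_n(z)\overline{F_n(\bar z)}}{\|F_n\|_E^2},\qquad u_n(z)=\frac1{2n}\log\left|\frac{Q_n(x+z)}{Q_n(x)}\right|.
\]
The polynomial $Q_n$ is real, has degree $2n$, and satisfies $\|Q_n\|_E\le1$. By~\ref{G2} and~\ref{G4}, we have $u_n\le u+o(1)$ uniformly on $\CC$. Hence~\eqref{eq:quad} gives $u_n(z)\le2\eta|z|^2$ on $E\cap\{|z|\ge x/2\}$ for large $n$.

On $|z|\le x/2$, the harmonic functions $u_n$ converge to $u$ uniformly together with their derivatives, again by~\ref{G4}. For large $n$, we thus have $\partial_\xi u_n>c'$ there. Moreover, $(u_n-u)(\ii\omega)$ is even in $\omega$ and vanishes at $0$, so it is at most $\eta\omega^2$ for $|\omega|\le x/2$ and large $n$. For $z\in E$ with $|z|\le x/2$, the point $\ii\omega$ also lies in $E$, and
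\[
u_n(z)\le u_n(\ii\omega)\le u(\ii\omega)+\eta\omega^2\le2\eta|z|^2.
\]
Thus $u_n(z)\le2\eta|z|^2$ on all of $E$ for large $n$.

\emph{Step 3: restoring exact stability.}
For every $w\in\CC$,
\[
|1+w+w^2|^2=1-|w|^2+|w|^4+2|1+w|^2\re w.
\]
Put $a=1/(2\max_E|z|)$ and $W(z)=1+az+a^2z^2$. The identity shows that $|W(z)|^2\le1-\frac34a^2|z|^2$ on $E$, and hence $\log|W(z)|\le-\frac38a^2|z|^2$ there. Define
\[
P(z)=W(z)^j\,\frac{Q_n(x+z)}{Q_n(x)},\qquad j=\lceil11n\eta/a^2\rceil.
\]
Then $P(0)=1$, and on $E$ we have $\log|P(z)|\le(4n\eta-\frac38ja^2)|z|^2\le0$. Finally,
\[
\frac{P'(0)}{\deg P}=\frac{ja+2n\,\partial_\xi u_n(0)}{2n+2j}\ge\frac{c'}{1+j/n}\to\frac{c'}{1+11\eta/a^2}\qquad(n\to\infty).
\]
Since $a$ does not depend on $\eta$, the limit exceeds $c$ for small $\eta$. This proves~\eqref{eq:goal}.
\end{proof}

\section{From elapsed time to worst-case error}\label{app:error}
\begin{proof}[Proof of Theorem~\ref{thm:error}]
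The derivative of $1/\dot\alpha$ tends to $0$. During step $k$, this function therefore changes by $o(h_k)$, which is $o(1/\dot\alpha(t_{k-1}))$ because $\{\theta_k\}$ is bounded. Writing $d_k=s_k-s_{k-1}$, we obtain
\begin{equation}\label{eq:flat}
h_k\dot\alpha(t)=(1+o(1))\theta_k=(1+o(1))d_k\qquad\text{uniformly in }t\in[t_{k-1},t_k].
\end{equation}
In particular, $\{d_k\}$ is bounded and $\tau_k/s_k\to1$.

Fix $(f,y_0)$ and $T>0$. For $n$ with $s_n\ge T$, put $\eps=T/s_n$. Let $y_0+z_k$, $0\le k\le n$, be the numerical solution for the objective function $\eps^pf$. The corresponding exact solution, in the time scale of $g_1$, is $y_0+\bar z(s)=y_{f,y_0}(\eps s)$. We put $\Delta_k=z_k-\bar z(s_k)$ and claim that $\Delta_n\to0$ as $n\to\infty$.

We use the norm $|z|=\sup_{u\ge0}\|\e^{uA}z\|$. In this norm $\e^{uA}$ is nonexpansive, so $|I+uA|\le1+Cu^2$ for $0\le u\le1$. Here and below, $C$ is independent of $k$ and $n$. Since $Ay_0=0$, the vector field for $z$ is
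\[
F(z,s)=\frac1sAz+\eps\,q[f](y_0+z,\eps s).
\]
Let $1\le s\le s'\le s_n$ with $s'-s\le\sup_kd_k$. From $\eps\le T/s$ and Definition~\ref{def:self}(iii), we get
\begin{equation}\label{eq:F}
|F(z,s)|\le C\Bigl(\frac{|z|}s+\eps\Bigr),\qquad
|F(z',s')-F(z,s)|\le\frac Cs\Bigl(|z'-z|+\frac{|z|}s+\eps\Bigr).
\end{equation}

Consider a step with $k$ large, and put $M=|z_{k-1}|/s_{k-1}+\eps$. By~\eqref{eq:flat}, \eqref{eq:F}, and induction over the stages, every stage value is within $CM$ of $z_{k-1}$. The value of $F$ at each stage is then within $CM/s_{k-1}$ of $F(z_{k-1},s_{k-1})$. Using $\sum_ib_i=1$ and~\eqref{eq:flat} once more, we find
\begin{equation}\label{eq:euler}
z_k=z_{k-1}+d_k\bigl(F(z_{k-1},s_{k-1})+\xi_k\bigr),\qquad|\xi_k|\le\gamma_kM,
\end{equation}
where $\gamma_k\to0$ and $\gamma_k$ does not depend on $n$.

For the exact solution, variation of constants gives
\[
\bar z(s)=\eps\int_0^s\e^{A\log(s/u)}\,q[f](y_{f,y_0}(\eps u),\eps u)\,\dd u.
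\]
There is no boundary term because $\bar z(0)=0$ and the semigroup is bounded. Hence $|\bar z(s)|\le C\eps s$ on $[0,s_n]$, and so $M\le|\Delta_{k-1}|/s_{k-1}+C\eps$. By~\eqref{eq:F}, the values $\bar z(s_k)$ satisfy the recursion in~\eqref{eq:euler} with a remainder of size at most $C\eps/s_{k-1}$ in place of $\xi_k$.

Now let $0<\gamma\le1/3$ and subtract the two recursions. There is $k_1$, independent of $n$, such that for $k_1<k\le n$ we have $d_k\le s_{k-1}$ and
\[
|\Delta_k|\le\Bigl(1+\frac{\gamma d_k}{s_{k-1}}+C\eps d_k\Bigr)|\Delta_{k-1}|+\gamma\eps d_k
\le\e^{C\eps d_k}\sqrt{\frac{s_k}{s_{k-1}}}\,|\Delta_{k-1}|+\gamma\eps d_k.
\]
The constant $C$ here is a Lipschitz constant of $q[f]$ and does not depend on $\gamma$. We iterate this inequality and use $\sum_{k_1<k\le n}d_k/\sqrt{s_k}\le2\sqrt{s_n}$ and $\eps s_n=T$. The result is
\[
|\Delta_n|\le\e^{CT}\Bigl(\sqrt{s_n/s_{k_1}}\,|\Delta_{k_1}|+2\gamma T\Bigr).
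\]
The first $k_1$ steps evaluate $F$ at finitely many times that do not depend on $n$. At each of them, $F(z,s)=O(|z|+\eps)$. Hence $|\Delta_{k_1}|=O(\eps)=O(1/s_n)$, and $\limsup_n|\Delta_n|\le2\gamma T\e^{CT}$. As $\gamma$ is arbitrary, the claim follows.

We have shown that $y_0+z_n\to y_{f,y_0}(T)$. Since $\err_n\ge\eps^p(f(y_0+z_n)-f^\star)$, this gives
\[
\liminf_{n\to\infty}s_n^p\,\err_n\ge T^p\bigl(f(y_{f,y_0}(T))-f^\star\bigr).
\]
Taking the supremum over $(f,y_0,T)$ and using $\tau_n/s_n\to1$ proves the first assertion. The derivation of~\eqref{eq:budget} from \ref{A}, \ref{B}, or \ref{C} used only $\tau_k\to\infty$, so it is valid here. Together with $\beta^\star(s)\le C^\star/s^p$, it gives the second assertion.
\end{proof}

\end{document}
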